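\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\KL}[2]{D_{\mathrm{KL}}\left(#1\,\Vert\,#2\right)}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tmix}{T_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spins}{\{-1,+1\}}

\title{Optimal Mixing for the Ising Model from the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Chen, Feng, Yin and Zhang that the Glauber dynamics for the Ising model mixes in $O(n\log n)$ steps inside the uniqueness regime, whatever the maximum degree. The bound is uniform in the local fields.

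The terms in the chain rule for relative entropy satisfy a triangular system of linear inequalities. Averaging its solution over the order of the vertices produces the exponential of an influence matrix, and approximate tensorization of entropy follows. The proof is self-contained. It uses no localization scheme, no entropic independence, and no functional inequality from an easier regime.
\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta\ge3$. The \emph{Ising model} with \emph{edge activity} $\beta>0$ and \emph{local fields} $(\lambda_v)_{v\in V}\in\mathbb{R}_{>0}^V$ is the distribution
\[
\mu(\sigma)\propto\beta^{|\{\{u,v\}\in E\,:\,\sigma_u=\sigma_v\}|}\prod_{v:\,\sigma_v=+1}\lambda_v,\qquad \sigma\in\spins^V.
\]
We write $\mu_v^\tau$ for the law of the spin at $v$ given a partial configuration $\tau$. A step of the \emph{Glauber dynamics} from $\sigma$ chooses a uniformly random vertex $v$ and redraws its spin from $\mu_v^{\sigma_{V\setminus v}}$. The \emph{mixing time} $\tmix(\eps)$, for $0<\eps<1$, is the number of steps needed to come within total variation distance $\eps$ of $\mu$ from the worst starting point.

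The \emph{uniqueness regime} is the range $\frac{\Delta-2}{\Delta}<\beta<\frac{\Delta}{\Delta-2}$. For bounded $\Delta$, mixing in $O(n\log n)$ steps in this range was proved by Mossel and Sly~\cite{MS13} when $\beta>1$. Chen, Liu and Vigoda~\cite{CLV20,CLV21} covered the whole range by means of spectral independence~\cite{ALO20}. The order $n\log n$ cannot be improved~\cite{HS07}. Chen, Feng, Yin and Zhang~\cite{CFYZ21} then removed the dependence on $\Delta$; see also the concurrent work~\cite{AJK21}. We reprove their theorem in the following form.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $C_\delta=\exp(O(1/\delta))$ with the following property. If $G$ has $n$ vertices and maximum degree $\Delta\ge3$, and $\beta\in\left[\frac{\Delta-2+\delta}{\Delta-\delta},\frac{\Delta-\delta}{\Delta-2+\delta}\right]$, then for all local fields and all $\eps\in(0,1)$,
\[
\tmix(\eps)\le C_\delta\, n\log\frac n\eps .
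\]
\end{theorem}

The bound in~\cite[Theorem~1.1]{CFYZ21} is $C_\delta\,\kappa\, n\left(\log\frac n\eps+\log\log 2\kappa\right)$, where $\kappa=\max_v\lambda_v/\min_v\lambda_v\ge1$. Theorem~\ref{thm:main} implies it after doubling $C_\delta$, because $n\ge4$ gives $\log\log2\kappa>-\frac12>-\frac12\log\frac n\eps$.

The proof in~\cite{CFYZ21} passes through fractional log-concavity, entropic independence and a limit of block factorizations, and ends at a known inequality for strong fields. Chen and Eldan~\cite{CE22} found a much simpler proof and removed the dependence on the fields. They turn a covariance bound under all fields into entropic stability, follow the entropy along stochastic localization, and pull an inequality back from the localized measure by a supermartingale property of the Dirichlet form. Caputo, Chen and Parisi~\cite{CCP25} obtain a constant polynomial in $1/\delta$ by this method. Recently Guo and Pan~\cite{GP27} gave a discrete argument that applies when the fields are bounded. It combines entropic independence, random pinnings, a random edge observation and a stochastic domination lemma.

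Each of these proofs decomposes $\mu$ into easier measures, shows that enough entropy survives, and transfers an inequality back to $\mu$. None of these three steps is needed here. We bound each term of the chain rule directly, using a telescoping sum and the fact that $j$ given vertices appear in a prescribed order with probability $1/j!$. The uniqueness condition enters through the usual sum over self-avoiding walks, which we also prove.

\subsection{Results for general distributions}

Let $\mu$ be any distribution with full support on $\spins^V$. For $v\in V$ put
\[
\varphi_v(\sigma)=\mu_v^{\sigma_{V\setminus v}}(+1),\qquad m_v=\min_\sigma\,\min\{\varphi_v(\sigma),\,1-\varphi_v(\sigma)\}.
\]

\begin{definition}[comparable marginals]
Let $B\ge1$. We say that $\mu$ has \emph{$B$-comparable marginals} if $\mu_v^\tau(c)\le B\mu_v^{\tau'}(c)$ for all $v\in V$, $c\in\spins$ and $\tau,\tau'\in\spins^{V\setminus v}$.
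\end{definition}

\begin{definition}[relative influence matrix]
For $u,v\in V$ let
\[
\Gamma(v,u)=\frac1{m_v}\max_{S,\tau}\Big|\E_\mu[\varphi_v\mid\sigma_S=\tau,\ \sigma_u=+1]-\E_\mu[\varphi_v\mid\sigma_S=\tau,\ \sigma_u=-1]\Big|,
\]
where the maximum is over $S\subseteq V\setminus u$ and $\tau\in\spins^S$.
\end{definition}

We write $\|\cdot\|_2$ for the Euclidean norm and for its operator norm.

\begin{theorem}\label{thm:general}
Suppose that $\mu$ has $B$-comparable marginals, and let $C=9B^4\exp(2B\|\Gamma\|_2)$. Then every distribution $\nu$ on $\spins^V$ satisfies
\begin{equation}\label{eq:AT}
\KL{\nu}{\mu}\le C\sum_{v\in V}\E_{\sigma\sim\nu}\,\KL{\nu_v^{\sigma_{V\setminus v}}}{\mu_v^{\sigma_{V\setminus v}}},
\end{equation}
and the Glauber dynamics for $\mu$ satisfies
\begin{equation}\label{eq:mix}
\tmix(\eps)\le\left\lceil n\log\frac{2n}{\eps}\right\rceil+\left\lceil Cn\log\frac{2Bn}{\eps^2}\right\rceil .
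\end{equation}
\end{theorem}

Inequality~\eqref{eq:AT} is known as \emph{approximate tensorization of entropy}~\cite{CMT15}. In contrast with Dobrushin's condition, the norm of $\Gamma$ is not required to be small. For the Ising model we will show that $B=O(1)$ and $\|\Gamma\|_2=O(1/\delta)$.

\subsection{Open problems}

Our constant has the same form $\exp(O(1/\delta))$ as in~\cite{CFYZ21}, with a large absolute constant in the exponent that we have not tried to reduce. We do not know whether the method can reach the polynomial dependence of~\cite{CCP25}. It would also be interesting to allow hard constraints, for which the marginals are not comparable.

\section{Proof outline}

Fix $\mu$ and $\nu$ as in Theorem~\ref{thm:general}. The proof concerns a single family of quantities.

\begin{definition}[discrepancy]
For $v\in\Lambda\subseteq V$, define $d(v,\Lambda)\ge0$ by
\[
d(v,\Lambda)^2=\E_{\sigma\sim\nu}\,\KL{\nu_v^{\sigma_{V\setminus\Lambda}}}{\mu_v^{\sigma_{V\setminus\Lambda}}}.
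\]
Write $d_v=d(v,\{v\})$ and $\boldsymbol d=(d_v)_{v\in V}$.
\end{definition}

The sum in~\eqref{eq:AT} is $\|\boldsymbol d\|_2^2$. On the other hand, if $V=\{u_1,\dots,u_n\}$ and the spins are revealed from $u_n$ down to $u_1$, the chain rule reads
\begin{equation}\label{eq:chain}
\KL{\nu}{\mu}=\sum_{i=1}^n d\big(u_i,\{u_1,\dots,u_i\}\big)^2 .
\end{equation}
Our first lemma bounds each term of such a sum by the terms before it.

\begin{lemma}[triangular system]\label{lem:tri}
Let $u_1,\dots,u_k$ be distinct vertices, $\Lambda_i=\{u_1,\dots,u_i\}$ and $v=u_k$. Then
\[
d(v,\Lambda_k)\le3B^2d_v+B\sum_{i<k}\Gamma(v,u_i)\,d(u_i,\Lambda_i).
\]
\end{lemma}

A triangular system can be solved by substitution, however large its coefficients are. For a fixed order the resulting bound may be poor. But $d(v,\Lambda)$ does not depend on how $\Lambda\setminus v$ is ordered, so we may average over all orders.

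\begin{lemma}[comparison]\label{lem:exp}
For all $v\in\Lambda\subseteq V$ we have $d(v,\Lambda)\le3B^2\,(\mathrm e^{B\Gamma}\boldsymbol d)_v$, where $\mathrm e^{B\Gamma}$ is the matrix exponential.
\end{lemma}

The passage from entropy to mixing is standard.

\begin{lemma}\label{lem:mix}
If $\mu$ has $B$-comparable marginals and \eqref{eq:AT} holds for all $\nu$, then \eqref{eq:mix} holds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By~\eqref{eq:chain} and Lemma~\ref{lem:exp},
\[
\KL{\nu}{\mu}\le9B^4\,\|\mathrm e^{B\Gamma}\boldsymbol d\|_2^2\le9B^4\,\mathrm e^{2B\|\Gamma\|_2}\,\|\boldsymbol d\|_2^2 .
\]
This is~\eqref{eq:AT}, and Lemma~\ref{lem:mix} gives~\eqref{eq:mix}.
\end{proof}

The three lemmas are proved in Sections~\ref{sec:tri}, \ref{sec:exp} and~\ref{sec:mix}. Theorem~\ref{thm:main} is deduced in Section~\ref{sec:ising}.

\subsection{Origins of the ideas}

Estimating entropy one spin at a time is the martingale method of Lu and Yau~\cite{LY93}. The earlier argument closest in plan to ours is Marton's~\cite{Mar19}, which derives~\eqref{eq:AT} under Dobrushin's condition by comparing $\nu$ with $\mu$ through their single-site conditional laws. Lemma~\ref{lem:exp} is an analogue of the Dobrushin--F\"ollmer comparison theorem~\cite{Fol82}, with an exponential series where that theorem has a geometric one. Halld\'orsson and Trehan~\cite{HT27} also compare chain-rule terms, in a random order, with single-site entropies. They do so after a block factorization obtained from entropic independence. Gaining a factor $1/j!$ from a random order is a familiar device in the analysis of local algorithms~\cite{NO08}. What we contribute is Lemma~\ref{lem:tri} and its combination with this device. The material of Sections~\ref{sec:mix} and~\ref{sec:ising} is essentially known and is credited there.

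\section{Definitions and Preliminaries}

Logarithms are natural, and $\KL{\nu}{\mu}=\sum_x\nu(x)\log\frac{\nu(x)}{\mu(x)}$. We use three textbook facts about relative entropy~\cite{CT06}: the chain rule, joint convexity in $(\nu,\mu)$, and Pinsker's inequality $2\,d_{\mathrm{TV}}(\nu,\mu)^2\le\KL{\nu}{\mu}$.

Let $\kl(q,p)$ be the relative entropy between the Bernoulli laws with means $q$ and $p$. By Pinsker's inequality, $|q-p|\le\sqrt{\kl(q,p)}$. We also need a standard substitute for the triangle inequality: for $q\in[0,1]$ and $s,p\in(0,1)$,
\begin{equation}\label{eq:quasi}
\kl(q,p)\le2\,\kl(q,s)+\frac{(s-p)^2}{p(1-p)}.
\end{equation}
Indeed, $\log t\le t-1$ gives
\[
\kl(q,p)-2\,\kl(q,s)=q\log\frac{s^2}{pq}+(1-q)\log\frac{(1-s)^2}{(1-p)(1-q)}\le\frac{s^2}{p}+\frac{(1-s)^2}{1-p}-1=\frac{(s-p)^2}{p(1-p)}.
\]

If $\mu$ has $B$-comparable marginals, then
\begin{equation}\label{eq:osc}
\max\varphi_v-\min\varphi_v\le\min\{1-1/B,\ Bm_v\}.
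\end{equation}
To see this, take a spin $c$ with $\min_\tau\mu_v^\tau(c)=m_v$ and let $M=\max_\tau\mu_v^\tau(c)$, where $\tau$ ranges over $\spins^{V\setminus v}$. Then $M\le\min\{1,Bm_v\}$, and the left side of~\eqref{eq:osc} equals $M-m_v\le(1-1/B)M$.

Finally, let $x_u$ be the indicator of $\sigma_u=+1$. For $\rho\in\{\mu,\nu\}$ we write $\E^\rho_\Lambda g=\E_\rho[g\mid\sigma_{V\setminus\Lambda}]$, which is a function of the spins outside $\Lambda$. Identities involving $\E^\nu_\Lambda$ are understood on the support of $\nu$. We write $\|g\|_\nu=(\E_\nu g^2)^{1/2}$ and recall that $\|\E^\nu_\Lambda g\|_\nu\le\|g\|_\nu$.

\section{The Triangular System}\label{sec:tri}

Here we prove Lemma~\ref{lem:tri}. Put $\Lambda=\Lambda_k$ and $\Lambda_0=\emptyset$, and consider three functions of the spins outside $\Lambda$:
\[
q=\E^\nu_\Lambda x_v,\qquad s=\E^\nu_\Lambda\varphi_v,\qquad p=\E^\mu_\Lambda\varphi_v=\E^\mu_\Lambda x_v .
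\]
We must bound $d(v,\Lambda)^2=\E_\nu\,\kl(q,p)$, and we go from $q$ to $p$ by way of $s$.

\subsection{From $q$ to $s$}
Since $q=\E^\nu_\Lambda\E^\nu_{\{v\}}x_v$ and $s=\E^\nu_\Lambda\varphi_v$, joint convexity gives
\begin{equation}\label{eq:qs}
\E_\nu\,\kl(q,s)\le\E_\nu\,\kl\big(\E^\nu_{\{v\}}x_v,\ \varphi_v\big)=d_v^2 .
\end{equation}

\subsection{From $s$ to $p$}
The function $\E^\mu_{\Lambda_{i-1}}\varphi_v$ depends only on $\sigma_{u_i}$ and the spins outside $\Lambda_i$. We can therefore write it as $a_i+b_ix_{u_i}$, where $a_i$ and $b_i$ depend only on the spins outside $\Lambda_i$. The slope $b_i$ is the change in a conditional mean of $\varphi_v$ when $\sigma_{u_i}$ goes from $-1$ to $+1$. By the definition of $\Gamma$ and by~\eqref{eq:osc},
\begin{equation}\label{eq:slopes}
|b_i|\le m_v\Gamma(v,u_i)\quad(i<k),\qquad |b_k|\le\min\{1-1/B,\ Bm_v\}.
\end{equation}
Averaging over $\sigma_{u_i}$ gives $\E^\mu_{\Lambda_i}\varphi_v=a_i+b_i\,\E^\mu_{\Lambda_i}x_{u_i}$, so
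\[
\varphi_v-p=\sum_{i=1}^k\big(\E^\mu_{\Lambda_{i-1}}\varphi_v-\E^\mu_{\Lambda_i}\varphi_v\big)=\sum_{i=1}^kb_i\big(x_{u_i}-\E^\mu_{\Lambda_i}x_{u_i}\big).
\]
This is a martingale expansion under $\mu$, and we now average it under $\nu$. Let
\[
r_i=\E^\nu_{\Lambda_i}x_{u_i}-\E^\mu_{\Lambda_i}x_{u_i},
\]
so that $r_k=q-p$. Apply $\E^\nu_\Lambda$ to the expansion, using $\E^\nu_\Lambda=\E^\nu_\Lambda\E^\nu_{\Lambda_i}$ on the $i$th term. We get
\begin{equation}\label{eq:key}
s-p=b_k(q-p)+T,\qquad\text{where }T=\sum_{i<k}\E^\nu_\Lambda[b_ir_i].
\end{equation}
Pinsker's inequality gives $\|r_i\|_\nu\le d(u_i,\Lambda_i)$, so by~\eqref{eq:slopes},
\begin{equation}\label{eq:T}
\|T\|_\nu\le m_v\sum_{i<k}\Gamma(v,u_i)\,d(u_i,\Lambda_i).
\end{equation}
Rewrite~\eqref{eq:key} as $(1-b_k)(s-p)=b_k(q-s)+T$. Since $1-b_k\ge1/B$ and $|b_k|\le Bm_v$,
\begin{equation}\label{eq:sp}
|s-p|\le B^2m_v|q-s|+B|T|.
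\end{equation}

\subsection{Proof of Lemma~\ref{lem:tri}}
As $p$ is an average of $\varphi_v$, both $p$ and $1-p$ are at least $m_v$. By~\eqref{eq:quasi}, \eqref{eq:sp} and Pinsker's inequality,
\[
\sqrt{\kl(q,p)}\le\sqrt{2\,\kl(q,s)}+\frac{|s-p|}{m_v}\le\big(\sqrt2+B^2\big)\sqrt{\kl(q,s)}+\frac{B}{m_v}|T| .
\]
Take the norm $\|\cdot\|_\nu$ of both sides, and use~\eqref{eq:qs}, \eqref{eq:T} and $\sqrt2+B^2\le3B^2$. \qed

\section{Averaging over the Order}\label{sec:exp}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $\prec$ be a linear order on $\Lambda$ in which $v$ is largest. For $w\in\Lambda$ put $y_w=d(w,\{u\in\Lambda:u\preceq w\})$. Lemma~\ref{lem:tri}, applied to each initial segment, gives
\[
y_w\le3B^2d_w+B\sum_{u\prec w}\Gamma(w,u)\,y_u .
\]
Start from $y_v=d(v,\Lambda)$ and substitute this inequality into itself. The process terminates because the vertices strictly decrease, and it yields
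\[
d(v,\Lambda)\le3B^2\sum_{j\ge0}B^j\sum_{v=w_0\succ w_1\succ\dots\succ w_j}\Gamma(w_0,w_1)\cdots\Gamma(w_{j-1},w_j)\,d_{w_j}.
\]
Now order $\Lambda\setminus v$ uniformly at random. The left side does not change. Any given distinct vertices $w_1,\dots,w_j\in\Lambda\setminus v$ satisfy $w_1\succ\dots\succ w_j$ with probability $1/j!$. Take expectations, and then extend the inner sum to all $(w_1,\dots,w_j)\in V^j$, which only adds nonnegative terms:
\[
d(v,\Lambda)\le3B^2\sum_{j\ge0}\frac{B^j}{j!}\,(\Gamma^j\boldsymbol d)_v=3B^2\,(\mathrm e^{B\Gamma}\boldsymbol d)_v.\qedhere
\]
\end{proof}

\section{Implication to Mixing Time}\label{sec:mix}

To keep the fields out of the bound, we first wait until every vertex has been updated. This warm start is used, for example, in~\cite{Wan26,BCF26}.

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $P_v$ be the update at $v$, so that the transition matrix is $P=\frac1n\sum_vP_v$. The law $\nu P_v$ has the same marginal on $V\setminus v$ as $\nu$, and the same conditional law at $v$ as $\mu$. The chain rule thus gives $\KL{\nu P_v}{\mu}=\KL{\nu}{\mu}-d_v^2$. By convexity and~\eqref{eq:AT}, for every $\nu$,
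\begin{equation}\label{eq:decay}
\KL{\nu P}{\mu}\le\Big(1-\frac1{Cn}\Big)\KL{\nu}{\mu}.
\end{equation}

Let $t_0$ and $t_1$ be the two terms on the right of~\eqref{eq:mix}. The probability that some vertex is never chosen in the first $t_0$ steps is at most $n\mathrm e^{-t_0/n}\le\eps/2$. Fix the starting point, condition on a sequence of $t_0$ choices that includes every vertex, and let $\nu$ be the resulting law at time $t_0$. For the chain to be at $\sigma$, the last update of each $v$ must return $\sigma_v$. Given the past, this has probability at most $\max_\tau\mu_v^\tau(\sigma_v)$, where $\tau$ ranges over $\spins^{V\setminus v}$. Hence
\[
\nu(\sigma)\le\prod_v\max_\tau\mu_v^\tau(\sigma_v)\le B^n\prod_v\min_\tau\mu_v^\tau(\sigma_v)\le B^n\mu(\sigma).
\]
For the last inequality, reveal the spins of $\mu$ one at a time; the factor for $v$ is an average of the numbers $\mu_v^\tau(\sigma_v)$. It follows that $\KL{\nu}{\mu}\le n\log B\le Bn$. By~\eqref{eq:decay}, $\KL{\nu P^{t_1}}{\mu}\le\eps^2/2$, and Pinsker's inequality gives $d_{\mathrm{TV}}(\nu P^{t_1},\mu)\le\eps/2$. Averaging over the first $t_0$ choices proves~\eqref{eq:mix}.
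\end{proof}

\section{Application to the Ising Model}\label{sec:ising}

It remains to bound $B$ and $\|\Gamma\|_2$. Let $\theta=\frac{|\beta-1|}{\beta+1}$. For a function $g$ of the spins, let $\ell_w(g)$ be the largest absolute change in $g$ caused by flipping the spin at $w$. The next lemma is Weitz's recursion~\cite{Wei06}, applied to a general function. Versions for influences and for couplings appear in~\cite{CLV20} and~\cite{CF25}.

\begin{lemma}\label{lem:saw}
Let $\rho$ be an Ising model with edge activity $\beta$ and arbitrary local fields on a finite graph $H$. For every vertex $u$ and every function $g$,
\[
\big|\E_\rho[g\mid\sigma_u=+1]-\E_\rho[g\mid\sigma_u=-1]\big|\le\sum_\gamma\theta^{|\gamma|}\,\ell_{\mathrm{end}(\gamma)}(g).
\]
The sum is over the self-avoiding walks $\gamma$ in $H$ that start at $u$, and $|\gamma|\ge0$ is the number of edges of $\gamma$.
\end{lemma}

\begin{proof}
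We use induction on the number of vertices. Let $w_1,\dots,w_r$ be the neighbors of $u$. For $0\le i\le r$, let $\rho_i$ be the Ising model on $H-u$ in which the fields at $w_1,\dots,w_i$ are multiplied by $\beta$ and those at $w_{i+1},\dots,w_r$ are divided by $\beta$. Then $\rho_r$ and $\rho_0$ are the laws of the other spins given $\sigma_u=+1$ and $\sigma_u=-1$, respectively. Let $h$ be $g$ with $\sigma_u$ set to $+1$. The left side of the claim is at most
\begin{equation}\label{eq:hybrid}
\ell_u(g)+\sum_{i=1}^r\big|\E_{\rho_i}h-\E_{\rho_{i-1}}h\big|.
\end{equation}
If $r=0$ we are done, and this covers the base case.

The models $\rho_i$ and $\rho_{i-1}$ differ only in the field at $w_i$, so they agree once $\sigma_{w_i}$ is given. Their odds for $\sigma_{w_i}=+1$ are $z\beta$ and $z/\beta$ for some $z>0$. The two probabilities therefore differ by
\[
\left|\frac{z\beta}{1+z\beta}-\frac{z/\beta}{1+z/\beta}\right|=\frac{|\beta-1/\beta|}{z+1/z+\beta+1/\beta}\le\frac{|\beta-1/\beta|}{2+\beta+1/\beta}=\theta .
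\]
Consequently,
\[
\big|\E_{\rho_i}h-\E_{\rho_{i-1}}h\big|\le\theta\,\big|\E_{\rho_i}[h\mid\sigma_{w_i}=+1]-\E_{\rho_i}[h\mid\sigma_{w_i}=-1]\big|.
\]
Apply the induction hypothesis in $H-u$, and note that $\ell_w(h)\le\ell_w(g)$ for all $w\ne u$. This bounds the $i$th term of~\eqref{eq:hybrid} by the contribution of the walks whose first step goes to $w_i$. The walk with no edges contributes $\ell_u(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis on $\beta$ says exactly that $(\Delta-1)\theta\le1-\delta$. Set $B=3^6$. Since $\big(\frac{\Delta}{\Delta-2}\big)^\Delta$ decreases in $\Delta$ and equals $27$ at $\Delta=3$, we have $\beta^{\pm2}\le\big(\frac\Delta{\Delta-2}\big)^2\le B^{1/\Delta}$.

Given $\tau\in\spins^{V\setminus v}$, the odds for $\sigma_v=+1$ are $\lambda_v\beta^{\sum_{w\sim v}\tau_w}$. Flipping one neighbor of $v$ multiplies these odds by $\beta^{\pm2}$, so it changes each of the probabilities $\mu_v^\tau(\pm1)$ by a factor of at most $B^{1/\Delta}$. There are at most $\Delta$ neighbors, so $\mu$ has $B$-comparable marginals.

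In particular, one of the two spins at $v$ always has conditional probability at most $Bm_v$. Flipping a neighbor changes this probability by at most $Bm_v(1-B^{-1/\Delta})$. With $A$ the adjacency matrix of $G$, we obtain
\[
\ell_w(\varphi_v)\le m_v\,\frac{B\log B}{\Delta}\,A(v,w).
\]

Let $W(w,u)$ be the sum of $\theta^{|\gamma|}$ over the self-avoiding walks $\gamma$ from $u$ to $w$ in $G$. Conditioning $\mu$ on $\sigma_S=\tau$ gives an Ising model on $G-S$ with the same edge activity. Apply Lemma~\ref{lem:saw} to this model, taking for $g$ the function $\varphi_v$ with $\sigma_S$ set to $\tau$. Every self-avoiding walk in $G-S$ is one in $G$, so
\[
0\le\Gamma(v,u)\le\frac1{m_v}\sum_w\ell_w(\varphi_v)\,W(w,u)\le\frac{B\log B}{\Delta}\,(AW)(v,u).
\]
The matrices $A$ and $W$ are symmetric and nonnegative, so their norms are at most their largest row sums. Thus $\|A\|_2\le\Delta$ and
\[
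\|W\|_2\le1+\sum_{j\ge1}\Delta(\Delta-1)^{j-1}\theta^j\le\frac32\sum_{j\ge0}(1-\delta)^j=\frac3{2\delta}.
\]
The operator norm of a nonnegative matrix is monotone in its entries, so $\|\Gamma\|_2\le\frac{3B\log B}{2\delta}$.

Theorem~\ref{thm:general} now applies with
\[
C\le9B^4\exp\Big(\frac{3B^2\log B}{\delta}\Big)=\exp(O(1/\delta)).
\]
As $B$ is an absolute constant and $\log\frac n\eps>1$, the right side of~\eqref{eq:mix} is at most $\exp(O(1/\delta))\,n\log\frac n\eps$.
\end{proof}

\begin{thebibliography}{CFYZ21}

\bibitem[AJK+21]{AJK21} N.~Anari, V.~Jain, F.~Koehler, H.~T.~Pham and T.-D.~Vuong. Entropic independence II: optimal sampling and concentration via restricted modified log-Sobolev inequalities. arXiv:2111.03247.

\bibitem[ALO20]{ALO20} N.~Anari, K.~Liu and S.~Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In \emph{FOCS}, 2020.

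\bibitem[BCF+26]{BCF26} M.~Boban, X.~Chen, W.~Feng, H.~Guo, J.~Liu, K.~Liu, X.~Yang and X.~Zhang. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738.

\bibitem[CCP25]{CCP25} P.~Caputo, Z.~Chen and D.~Parisi. Factorizations of relative entropy using stochastic localization. arXiv:2503.19419.

\bibitem[CE22]{CE22} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022. arXiv:2203.04163.

\bibitem[CF25]{CF25} X.~Chen and W.~Feng. Rapid mixing via coupling independence for spin systems with unbounded degree. In \emph{APPROX/RANDOM}, 2025.

\bibitem[CFYZ21]{CFYZ21} X.~Chen, W.~Feng, Y.~Yin and X.~Zhang. Optimal mixing time for the Ising model in the uniqueness regime. arXiv:2111.03034.

\bibitem[CLV20]{CLV20} Z.~Chen, K.~Liu and E.~Vigoda. Rapid mixing of Glauber dynamics up to uniqueness via contraction. In \emph{FOCS}, 2020.

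\bibitem[CLV21]{CLV21} Z.~Chen, K.~Liu and E.~Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. In \emph{STOC}, 2021. arXiv:2011.02075.

\bibitem[CMT15]{CMT15} P.~Caputo, G.~Menz and P.~Tetali. Approximate tensorization of entropy at high temperature. \emph{Ann. Fac. Sci. Toulouse Math.} 24, 2015. arXiv:1405.0608.

\bibitem[CT06]{CT06} T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}. Second edition, Wiley, 2006.

\bibitem[F\"ol82]{Fol82} H.~F\"ollmer. A covariance estimate for Gibbs measures. \emph{J. Funct. Anal.} 46, 1982.

\bibitem[GP27]{GP27} H.~Guo and C.~Pan. Degree-free block factorization of entropy from spectral independence. arXiv:2612.46366.

\bibitem[HS07]{HS07} T.~P.~Hayes and A.~Sinclair. A general lower bound for mixing of single-site dynamics on graphs. \emph{Ann. Appl. Probab.} 17, 2007.

\bibitem[HT27]{HT27} M.~M.~Halld\'orsson and C.~Trehan. Entropy tensorisation from random restrictions: one influence criterion for colourings and mutual choices. arXiv:2612.48223.

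\bibitem[LY93]{LY93} S.~L.~Lu and H.-T.~Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.} 156, 1993.

\bibitem[Mar19]{Mar19} K.~Marton. Logarithmic Sobolev inequalities in discrete product spaces. \emph{Combin. Probab. Comput.} 28, 2019. arXiv:1507.02803.

\bibitem[MS13]{MS13} E.~Mossel and A.~Sly. Exact thresholds for Ising--Gibbs samplers on general graphs. \emph{Ann. Probab.} 41, 2013.

\bibitem[NO08]{NO08} H.~N.~Nguyen and K.~Onak. Constant-time approximation algorithms via local improvements. In \emph{FOCS}, 2008.

\bibitem[Wan26]{Wan26} S.~Wang. Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.

\bibitem[Wei06]{Wei06} D.~Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, 2006.

\end{thebibliography}

\end{document}
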